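# On Planning without the Horizon: SARAH for Stochastic Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

This work develops **R**ecursive **P**otential **L**ifting (RPL), an algorithm for stochastic shortest path problems with $N$ state-action pairs and costs of either sign. Value iteration and its variance-reduced variants pay polynomially for the length of an optimal trajectory. RPL pays only for $\kappa$, which is one plus the expected number of steps on that trajectory that miss their most likely successor. It finds an $\epsilon$-accurate policy in expected time $\tilde{\mathcal O}(\mathrm{nnz}(P)+N\kappa)$, where the horizon and $1/\epsilon$ enter only through logarithms. For discounted problems in which every action reaches a nominal successor with probability at least $1-p$, the time is $\tilde{\mathcal O}(\mathrm{nnz}(P)+pN/(1-\gamma))$. In particular, deterministic discounted problems are solved to high accuracy in nearly linear time. The analysis carries the relative error bound of the SARAH gradient estimator over to reduced costs. As a side result, stochastic shortest paths are learned from a simulator at the minimax rate, with nearly linear time and memory.

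## 1 Introduction

Consider the stochastic shortest path (SSP) problem

$$
J^*(s):=\min_{\pi\ \text{proper}} J^\pi(s),\qquad J^\pi(s):=\mathbb E^\pi_s\Big[\sum_{t} c_{i_t}\Big]. \tag{1}
$$

Here $s$ ranges over a set $\mathcal S$ of $S$ states, and $o\notin\mathcal S$ is a terminal state. Each state-action pair $i\in[N]$ has an owner $s_i\in\mathcal S$, a cost $c_i\in[-1,1]$, and a successor distribution $P_i$ on $\mathcal S\cup\{o\}$. A policy picks one pair at each state, and it is *proper* if it reaches $o$ almost surely from every state. The sum runs over the pairs used before $o$ is reached. A discounted Markov decision process (MDP) is the case $P_i(o)=1-\gamma$, for which we write $H:=1/(1-\gamma)$.

The classical solver for (1) is value iteration,

$$
x_{t+1}(s)=\min_{i:\,s_i=s}\{c_i+P_ix_t\}.
$$

One sweep costs $\mathrm{nnz}(P)$, the number of nonzero transition probabilities. If an optimal policy takes at most $T$ steps in expectation, $\tilde{\mathcal O}(T)$ sweeps from an upper bound on $J^*$ suffice.

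Variance reduction replaces most sweeps by sampled corrections. For discounted MDPs it gives time $\tilde{\mathcal O}(\mathrm{nnz}(P)+NH^3)$ [Sidford et al., 2018], then $\tilde{\mathcal O}(\mathrm{nnz}(P)+NH^2)$ [Jin et al., 2024], and $\tilde{\mathcal O}(SN+\sqrt S NH)$ [Jin et al., 2025; see Graur et al., 2026]. Interior point methods remove the polynomial dependence on $H$, but take time $\tilde{\mathcal O}(SN+S^{2.5})$ [van den Brand et al., 2021].

Ordinary shortest paths behave differently. They can be found in nearly linear time however many edges they contain, even with negative costs [Bernstein et al., 2022]. Extensions of Dijkstra's algorithm to MDPs have long been sought [McMahan and Gordon, 2005], but known guarantees lose this speed under very little randomness. Even for deterministic transitions with a discount, the best bounds we know of are $\mathcal O(SN)$ [Madani et al., 2010] and, through generalized flows, $\tilde{\mathcal O}(N+S^{1.5})$ [Jiang et al., 2025]. Two definitions make the issue precise.

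**Definition 1.** A policy $\pi$ is *$\epsilon$-accurate* if it is proper and $J^\pi(s)\le J^*(s)+\epsilon$ for every $s$.

**Definition 2.** The *slip probability* of pair $i$ is $p_i:=1-\max_{s'}P_i(s')$. For an optimal policy $\pi^*$, the *chance horizon* is

$$
\kappa:=1+\max_s\mathbb E_s^{\pi^*}\Big[\sum_t p_{i_t}\Big].
$$

One always has $\kappa\le 1+T$, and the gap can be arbitrarily large. A route of $10^6$ steps that slips once in $10^5$ steps has $\kappa\approx 11$. The question is whether $\kappa$ can replace the horizon without a polynomial price in the number of states. We show that it can, with the following contributions.

- **Planning without the horizon:** RPL finds an $\epsilon$-accurate policy in expected time $\tilde{\mathcal O}(\mathrm{nnz}(P)+N\kappa)$. Costs may be negative, $\kappa$ need not be known, and the output is always correct. The time is nearly linear in the input size whenever $\kappa\le \mathrm{nnz}(P)/N$.
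- **Deterministic discounted MDPs:** These are solved in time $N\,\mathrm{polylog}(NH/\epsilon)$, even when each pair has its own discount factor.
- **Model-free learning of SSP:** With nonnegative costs, $\|J^*\|_\infty\le B$ and a simulator, $\tilde{\mathcal O}(NTB^2/\epsilon^2)$ samples and time suffice for every $\epsilon\le B$, using $\tilde{\mathcal O}(N)$ memory. If the nominal dynamics are known and slips can be simulated, the expected number of slips replaces $T$.

**Notation.** Vector inequalities are entrywise, a scalar added to a vector is added to every entry, and $x^+:=\max\{x,0\}$. A *potential* $x\in\mathbb R^{\mathcal S}$ is always extended by $x(o)=0$. The mean and variance of $x$ under $P_i$ are $P_ix$ and $\mathrm{Var}_{P_i}(x)$, and $\chi_s$ is the point mass at $s$. We write $J^\pi(g)$ and $J^*(g)$ for values under a cost vector $g$ in place of $c$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters. Arithmetic, rounding and drawing a random number take unit time.

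## 2 Preliminaries

This section states the assumptions and recalls the property of SARAH on which RPL is modeled. Define the linear map

$$
(Ax)_i:=P_ix-x(s_i).
$$

The vector $g+Ax$ is the *reduced cost* of $g$ under $x$. Passing to it lowers the value of every proper policy by exactly $x$. Note that $A\mathbf 1\le0$.

**Assumption 1.** There is a proper policy $\pi^*$ whose value $J^*$ satisfies $c+AJ^*\ge0$.

**Assumption 2.** An integer $T$ is known such that $\pi^*$ takes at most $T$ steps in expectation from every state.

Assumption 1 says that a proper policy solves the Bellman equation. It holds for discounted MDPs, and whenever $c\ge0$ and a proper policy exists. For a graph in which $o$ is reachable from every vertex, it says that there is no negative cycle. The planning time depends on $T$ only logarithmically, so a crude bound suffices in Assumption 2.

### 2.1 Recap of SARAH

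**SARAH for Finite Sums.** To minimize $F=\frac1n\sum_j f_j$, SARAH [Nguyen et al., 2017] computes one exact *snapshot* gradient. It then samples an index $j$ per iteration and updates

$$
v_t=v_{t-1}+\nabla f_j(x_t)-\nabla f_j(x_{t-1}),\qquad x_{t+1}=x_t-\eta v_t .
$$

For convex $L$-smooth components and $\eta<2/L$, cocoercivity charges the square of each increment to the decrease of $\|v_t\|^2$. If the last snapshot was taken at time $t_1$, it follows that

$$
\mathbb E\|v_t-\nabla F(x_t)\|^2\le\frac{\eta L}{2-\eta L}\,\mathbb E\|\nabla F(x_{t_1})\|^2. \tag{2}
$$

The error is relative, and it does not grow with $t-t_1$. Li, Ma and Giannakis [2019, Lemma 4] build their loopless method on (2). They obtain step sizes independent of $n$ and, for strongly convex components, a complexity in which $n$ and the condition number add.

**SARAH for MDPs.** Jin et al. [2024] estimate $Px_t$ by the same recursion and truncate the increments of $x_t$. Their error bound is absolute, which leads to $H^2$ samples per pair between snapshots. RPL instead estimates reduced costs and establishes a relative bound in the spirit of (2).

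### 2.2 Nominal Moves and Slips

Only the random part of a transition has to be sampled. A *split* of granularity $Q\in\mathbb N$ is a representation

$$
P_i=(1-w_i)\chi_{\nu_i}+w_iR_i,\qquad w_i\in\{1/Q,2/Q,\dots,1\}, \tag{3}
$$

where $\nu_i\in\mathcal S\cup\{o\}$ is a nominal successor and $R_i$ is a distribution. RPL accesses the dynamics only through $\nu$, $w$ and samples from the $R_i$. The usual generative model is the case $Q=1$.

## 3 Recursive Potential Lifting

Given costs $g\ge0$, RPL raises a potential from zero as far as it can while keeping reduced costs nonnegative. Its three components are described in turn. All proofs are in the Appendix.

The first component is a substitute for cocoercivity. Bending a potential slightly makes each reduced cost dominate the variance of its own estimator.

**Lemma 1.** *Let $g\ge0$, $x\in[0,B]^{\mathcal S}$, $g+Ax\ge0$ and $\theta\in(0,1/2]$. Define entrywise*

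$$
z:=(1-\theta)x+\frac{\theta}{2B}x^2. \tag{4}
$$

*Then $0\le z\le x\le z+\theta B/2$, and for every pair $i$,*

$$
(g+Az)_i\ \ge\ (1-\theta)(g+Ax)_i+\frac{\theta}{2B}\,w_i\mathrm{Var}_{R_i}(z). \tag{5}
$$

Algorithm 1 combines (4) with a SARAH update. The parameter $\zeta$ denotes a failure probability throughout.

> **Algorithm 1** $\ \mathrm{Update}(g,x,B,\theta,\alpha,e)$
>
> 1. Compute $z$ by (4), and set $b=\lceil 2B\ln(2N/\zeta)/(\alpha\theta e)\rceil$.
> 2. For each $i$, draw fresh samples $s_{i,1},\dots,s_{i,b}\sim R_i$ and set
> $$v_i=g_i+(1-w_i)z(\nu_i)+\frac{w_i}{b}\sum_{t=1}^b z(s_{i,t})-z(s_i).$$
> 3. **Output:** $z$ and $g'=(v-ew)^+/(1+\alpha)$.

**Lemma 2.** *Under the conditions of Lemma 1, let $\alpha\in(0,1/2]$ and $e>0$. With probability at least $1-\zeta$,*

$$
(1-2\alpha)(g+Az)-2ew\ \le\ g'\ \le\ g+Az. \tag{6}
$$

The batch size grows linearly with $B/e$, whereas an absolute error bound would need $(B/e)^2$ samples. Moreover, the additive error of a pair scales with its weight $w_i$. Along a trajectory it therefore accumulates with the number of slips rather than the number of steps.

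The second component raises the potential by a small height $\delta$ using nominal moves alone. To describe its progress, call $y\in\mathbb R^{\mathcal S}$ a *$(B,\mu)$-target for $g$* if

$$
y\le B\qquad\text{and}\qquad g+Ay\ge\mu w .
$$

Targets may have negative entries, and they appear only in the analysis.

**Lemma 3.** *Let $1/\ell$ be a positive integer. There are a number $C=\mathcal O(\ell^{-1}\log^2(2N))$, with $C\ge1$, and a procedure $\mathrm{Leaf}$ with the following properties. Given $g\ge0$ and $\delta>0$, it returns $x\in[0,\delta]^{\mathcal S}$ with $g+Ax\ge0$ in time $N\,\mathrm{polylog}(NQ/(\ell\zeta))$. With probability at least $1-\zeta$, the bound $x\ge y-\ell\delta/2$ holds simultaneously for all $(\delta,C\delta)$-targets $y$ for $g$.*

A sweep of value iteration moves information across one edge. Leaf moves it along entire nominal paths, and it also handles nominal cycles that a trajectory may traverse many times before slipping.

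The third component arranges the leaves in a binary tree. Every cost vector is then at most $K$ updates away from the input, where $K$ is the depth. Relative errors of order $1/K$ are thus affordable.

> **Algorithm 2** $\ \mathrm{RPL}(g,B,\mu,\ell)$
>
> 1. **Initialize:** $K=\max\{1,\lceil\log_2(2CB/\mu)\rceil\}$, $\delta=B/2^K$ and $\theta=\ell/(6K)$. Give each call of Leaf and Update failure probability $\zeta/2^{K+1}$.
> 2. Define $\mathrm{Rec}(0,g)=\mathrm{Leaf}(g,\delta)$.
> 3. For $k\ge1$, define $\mathrm{Rec}(k,g)$ by:
>    - $x'=\mathrm{Rec}(k-1,g)$;
>    - $(z,g')=\mathrm{Update}(g,x',2^{k-1}\delta,\theta,\theta,\theta\delta)$;
>    - $x''=\mathrm{Rec}(k-1,g')$;
>    - return $z+x''$.
> 4. **Output:** $\mathrm{Rec}(K,g)$.

**Theorem 1.** *Let $g\ge0$, $B,\mu>0$ and $1/\ell\in\mathbb N$. With probability at least $1-\zeta$, the output $x\in[0,B]^{\mathcal S}$ of RPL satisfies*

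$$
g+Ax\ge0,\qquad x\ge y-\ell B\quad\text{for every $(B,\mu)$-target $y$ for $g$}.
$$

*Up to factors polynomial in $1/\ell$ and $\log(NQ(2+B/\mu)/\zeta)$, it uses $N(1+B/\mu)$ time and samples, and $N$ words of memory.*

### 3.1 RPL for Planning

Suppose that $P$ is given. Let $\nu_i$ be a most likely successor, and use the split with

$$
Q=T,\qquad w_i=(1+\lfloor Tp_i\rfloor)/T. \tag{7}
$$

Then $p_i<w_i\le\min\{1,p_i+1/T\}$. Hence (3) defines a distribution $R_i$, and $J^{\pi^*}(w)\le\kappa$.

Two obstacles remain. Costs can be negative, and $\kappa$ describes only one policy. Algorithm 3 handles both by tolerating reduced costs as low as $-\sigma w$ and shrinking $\sigma$ geometrically.

Each phase runs RPL on an *auxiliary system* with a parameter $\beta\in(0,1)$. In this system $o$ is an ordinary state and $o'$ is the terminal. Every original pair keeps $\nu_i$ and $w_i$, while $R_i$ becomes $(1-\beta)R_i+\beta\chi_{o'}$. The state $o$ owns one new pair, which has weight $1$ and leads to $o'$.

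> **Algorithm 3** RPL-Plan
>
> **Initialize:** $\rho=\epsilon/(2T)$ and $c'=c+\rho w$. For $\bar\kappa=1,2,4,\dots$, make the following attempt.
>
> 1. Set $x=0$, $\sigma=2T$ and $\beta=1/(8\bar\kappa)$.
> 2. While $\bar\kappa\sigma>\rho/(4T)$:
>    - Compute the snapshot $g=c'+Ax+\sigma w$ exactly. Abandon the attempt unless $g\ge0$.
>    - Set $M=\bar\kappa\sigma$, and extend $g$ by giving the new pair cost $3M+\sigma/2$.
>    - Run $z=\mathrm{RPL}(g,4M,\sigma/2,1/16)$ on the auxiliary system.
>    - Set $x(s)\leftarrow x(s)+z(s)-z(o)$ for $s\in\mathcal S$, and $\sigma\leftarrow4\sigma/5$.
> 3. At each state $s$, let $\pi(s)$ be a pair minimizing $(c+Ax)_i$.
> 4. If $-2\rho\le(c+Ax)_{\pi(s)}<0$ for all $s$, stop and **output** $\pi$ and $x$.
>
> The calls of RPL within one attempt share a total failure probability of $1/4$.

The progress of a phase is measured against $J:=J^*(c')$.

**Lemma 4.** *Let Assumptions 1 and 2 hold and $\bar\kappa\ge\kappa$. Suppose that a phase starts with*

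$$
c'+Ax\ge-\sigma w,\qquad x\ge J-\bar\kappa\sigma. \tag{8}
$$

*If its call of RPL succeeds, then (8) also holds for the updated $x$ and $\sigma$.*

A phase needs one snapshot, and the ratio $B/\mu$ in its call of RPL equals $8\bar\kappa$. This gives the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $\epsilon\in(0,1]$. The output of RPL-Plan is always a proper policy $\pi$ and a potential $x$ with*

$$
J^*\le J^\pi\le x\le J^*+\epsilon .
$$

*The expected running time is*

$$
\big(\mathrm{nnz}(P)+N\kappa\big)\,\mathrm{polylog}(NT/\epsilon).
$$

The next two corollaries specialize Theorem 2 to discounted problems.

**Corollary 1.** *Consider a $\gamma$-discounted MDP in which, before discounting, every pair has a successor of probability at least $1-p$. An $\epsilon$-accurate policy can be found in expected time*

$$
\Big(\mathrm{nnz}(P)+\frac{pN}{1-\gamma}\Big)\,\mathrm{polylog}(NH/\epsilon).
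$$

**Corollary 2.** *Consider a deterministic MDP in which pair $i$ has discount factor $\gamma_i\le\gamma<1$. An $\epsilon$-accurate policy can be found in expected time $N\,\mathrm{polylog}(NH/\epsilon)$.*

### 3.2 RPL for Learning

Now suppose that $c\ge0$, $\nu$ and $w$ are known, while the $R_i$ can only be sampled. No snapshot is available except at $x=0$, where the reduced cost is the cost itself. This one snapshot suffices, because relative errors compose well.

> **Algorithm 4** RPL-Learn$(\alpha,\rho)$
>
> For $r=0,1,2,\dots$, make the following attempt with $\bar B=2^r\rho$.
>
> 1. Add at each state a *give-up* pair of cost $\bar B$ and weight $1$ that leads to $o$.
> 2. Set $g_0=c+\rho w$, $M_0=2\bar B$, $m_0=\rho$, $U=\lceil\log_2(16QM_0/\rho)\rceil$ and $\ell=1/(8U)$.
> 3. For $j=0,\dots,U-1$:
>    - $x_j=\mathrm{RPL}(g_j,M_j,\ell m_j,\ell)$;
>    - $(z_j,g_{j+1})=\mathrm{Update}(g_j,x_j/2,M_j,\ell,\alpha\ell/2,\ell m_j/4)$;
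>    - $M_{j+1}=(1+3\ell)M_j/2$ and $m_{j+1}=(1-3\ell)m_j/2$.
> 4. Let $\pi$ minimize $g_U$ at each state. If it uses no give-up pair, stop and **output** $\pi$. Otherwise remove the give-up pairs.
>
> The calls within attempt $r$ share a total failure probability of $\zeta/2^{r+1}$.

**Theorem 3.** *Suppose that $c\ge0$ and a proper policy exists. Let $\alpha\in(0,1]$, $\rho>0$ and $B_\rho:=\|J^*(c+\rho w)\|_\infty$. With probability at least $1-\zeta$, RPL-Learn returns a proper policy with*

$$
J^\pi(c)\le(1+\alpha)\,J^*(c+\rho w),
$$

*using $\tilde{\mathcal O}\big(N(1+B_\rho/\rho)/\alpha\big)$ samples and time, and $\tilde{\mathcal O}(N)$ memory.*

**Corollary 3.** *Suppose in addition that bounds $B\ge\|J^*\|_\infty$ and $\tau\ge\max\{1,\|J^{\pi^*}(w)\|_\infty\}$ are known. For every $\epsilon\in(0,B]$, an $\epsilon$-accurate policy is found with probability at least $1-\zeta$ using $\tilde{\mathcal O}(N\tau B^2/\epsilon^2)$ samples and time.*

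**Remark 1.** In the generative model with costs at least $c_{\min}>0$, one can take $\tau=B/c_{\min}$. Corollary 3 then matches, up to logarithms, the worst-case lower bound $\Omega(NB^3/(c_{\min}\epsilon^2))$ of Chen et al. [2023]. Their algorithm and that of Tarbouriech et al. [2021] store an empirical transition model, which RPL-Learn does not.

## 4 Discussions

### 4.1 Comparison with Variance-Reduced Value Iteration

The closest algorithm is that of Jin et al. [2024], from which RPL takes the combination of recursive estimates with increments of bounded height. Its schedule of batch sizes resembles nested variance reduction [Zhou et al., 2018]. There are three differences from Jin et al.

d1) RPL estimates reduced costs to relative accuracy. Inequality (5), which permits this, can be read as a pointwise form of the total variance argument of Azar et al. [2013].

d2) Its basic step is a shortest path computation rather than one Bellman backup. This is what replaces the horizon by $\kappa$.

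d3) It needs no contraction. Improper policies, zero-cost cycles and negative costs are allowed, and only an optimal policy enters the bound.

Recent papers obtain minimax model-free sample complexity for discounted or average-reward MDPs [arXiv:2612.20059; Zurek and Chen, 2026]. The first of them also halves the error of a one-sided Bellman bound in each phase. We therefore claim no novelty for the discounted generative case of Corollary 3, or for its planning counterpart, the case $p=1$ of Corollary 1. The contribution is the removal of the horizon, together with the treatment of general SSP.

### 4.2 Comparison with Graph Algorithms

Algorithm 3 follows the cost scaling pattern of Goldberg [1995]. Leaf uses the negative-weight shortest path algorithm and the directed decomposition of Bernstein et al. [2022] as black boxes. Running Dijkstra's algorithm on clipped labels after a potential shift is an idea from battery-constrained routing [Eisner et al., 2011]. The extra difficulty here is that the nominal graph may contain many negative cycles, and all of them must be handled within one nearly linear budget.

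Solving a simple model and correcting for the remaining dynamics is also the principle of operator splitting value iteration [Rakhsha et al., 2022]. Exact corrections cost $\mathrm{nnz}(P)$ each, and using them in Algorithm 2 would give time $\tilde{\mathcal O}(\kappa\,\mathrm{nnz}(P))$. The SARAH estimator is what separates $\mathrm{nnz}(P)$ from $\kappa$.

## 5 Conclusions and Future Work

A relative error bound for recursively estimated reduced costs lets SSP problems be solved in time governed by the number of slips of an optimal policy. The same bound yields a model-free learner at the minimax rate.

The results have limits. The planner is weakly polynomial and returns high-accuracy rather than exact solutions. Its logarithmic factors are large, and no experiments are reported. No lower bound is claimed for planning, so whether the term $N\kappa$ can be reduced is left open. Turn-based games are another open direction, since Lemma 1 needs all reduced costs to have the same sign.

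# Appendix

## A Useful Lemmas and Facts

**Lemma 5.**

1. *For a proper policy $\pi$, the map $g\mapsto J^\pi(g)$ is linear and monotone, and $J^\pi(g+Ax)=J^\pi(g)-x$.*
2. *If $(Ax)_{\pi(s)}<0$ for all $s$, then $\pi$ is proper.*
3. *If $g\ge0$ and a proper policy exists, then some proper $\pi$ satisfies $g+AJ^\pi(g)\ge0$. Any proper policy satisfying this inequality is optimal among proper policies at every state.*

*Proof.* Let $P_\pi$ be the transition matrix of $\pi$ restricted to $\mathcal S$. Part 1 follows from $J^\pi(g)=(I-P_\pi)^{-1}g_\pi$ and $(I-P_\pi)^{-1}=\sum_tP_\pi^t\ge0$.

An improper policy has a nonempty closed set of states inside $\mathcal S$. At a minimizer $s$ of $x$ over that set, $(Ax)_{\pi(s)}\ge0$. This proves part 2.

For strictly positive $g$, existence in part 3 is the theorem of Bertsekas and Tsitsiklis [1991]. For $g\ge0$, apply it to $g+t$ with $t\downarrow0$, and take a policy that occurs along a sequence of such $t$. Optimality follows from part 1. ∎

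**Fact 1 (Bernstein's inequality).** Consider $b$ independent centered random variables with absolute value at most $u$ and variance at most $V$. With probability at least $1-2\exp(-\iota)$, their average has absolute value at most $\sqrt{2V\iota/b}+u\iota/b$.

The remaining facts concern directed graphs with $m\ge2$ vertices and edges in total.

**Fact 2 [Bernstein et al., 2022].** For integer edge weights of absolute value at most $W$, a Las Vegas algorithm returns either single-source distances or a negative cycle, in expected time $m\,\mathrm{polylog}(mW)$.

Apply this to the reversed graph with an extra source. It then detects any negative cycle. If there is none, it yields $h$ with $\omega(u,v)+h(v)-h(u)\ge0$ for each edge $(u,v)$ of weight $\omega(u,v)$.

**Fact 3 [Bernstein et al., 2022].** Given nonnegative integer lengths and a positive integer $D$, one can delete a random set of edges in time $m\,\mathrm{polylog}(m)$ so that the following hold, for some $\lambda=\mathcal O(\log^2m)$ with $\lambda\ge1$.

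1. Any two vertices in one strongly connected component of the remaining graph are within distance $D$ of each other, in both directions, in the original graph.
2. A fixed walk of length $a$ loses an edge with probability at most $\lambda a/D+1/4$.

The published statement bounds the deletion probability of an edge of length $a_e$ by $\mathcal O(a_e\log^2n/D+n^{-10})$, where $n$ is the number of vertices. Item 2 follows by a union bound over the distinct edges of the walk, after padding small graphs with isolated vertices. In both facts, loops and parallel edges are handled by subdivision.

## B Technical Proofs in Section 3

### B.1 Proof of Lemma 1

Let $\psi(u)=(1-\theta)u+\theta u^2/(2B)$. On $[0,B]$ one has $\psi'\in[1-\theta,1]$ and

$$
0\le u-\psi(u)=\theta\Big(u-\frac{u^2}{2B}\Big)\le\frac{\theta B}{2}.
$$

Also $\psi(0)=0$, so $z=\psi(x)$ holds at $o$ as well. This gives the first claim.

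Because $\psi$ is quadratic, $P_iz=\psi(P_ix)+\frac{\theta}{2B}\mathrm{Var}_{P_i}(x)$. By the mean value theorem, $\psi(P_ix)-\psi(x(s_i))=t_i(Ax)_i$ for some $t_i\in[1-\theta,1]$. Therefore

$$
(g+Az)_i=t_i(g+Ax)_i+(1-t_i)g_i+\frac{\theta}{2B}\mathrm{Var}_{P_i}(x).
$$

The first two terms sum to at least $(1-\theta)(g+Ax)_i$. For the last term,

$$
\mathrm{Var}_{P_i}(x)\overset{(a)}{\ge}\mathrm{Var}_{P_i}(z)\overset{(b)}{\ge}w_i\mathrm{Var}_{R_i}(z),
$$

where (a) holds because $\psi$ is $1$-Lipschitz, and (b) is the law of total variance for the mixture (3). ∎

### B.2 Proof of Lemma 2

Put $\bar g=g+Az$, which is nonnegative by Lemma 1, and put $\iota=\ln(2N/\zeta)$. The error $v_i-\bar g_i$ is an average of $b$ independent centered variables bounded by $w_iB$. By (5), each has variance

$$
w_i^2\mathrm{Var}_{R_i}(z)\le 2Bw_i\bar g_i/\theta .
$$

By Fact 1 and a union bound, with probability at least $1-\zeta$ all pairs satisfy

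$$
|v_i-\bar g_i|\le2\sqrt{\frac{Bw_i\bar g_i\iota}{\theta b}}+\frac{w_iB\iota}{b}
\le\alpha\bar g_i+\frac{2Bw_i\iota}{\alpha\theta b}\le\alpha\bar g_i+ew_i .
$$

Hence $(1-\alpha)\bar g-2ew\le v-ew\le(1+\alpha)\bar g$. Take the positive part, divide by $1+\alpha$, and use $(1-\alpha)/(1+\alpha)\ge1-2\alpha$. This proves (6). ∎

### B.3 Proof of Lemma 3

Divide $g$ by $\delta$, so that $\delta=1$. Let $G$ be the graph on $\mathcal S\cup\{o\}$ with an edge $i:s_i\to\nu_i$ for each pair with $g_i<1$. Take $\lambda$ from Fact 3, valid for all graphs on these vertices with at most $N$ edges, and set

$$
D=\frac\ell4,\qquad \Gamma=\Big\lceil\frac{8\lambda}{D}\Big\rceil,\qquad C=\Gamma+2,\qquad a_i=\frac{\lfloor Qg_i\rfloor}{Q},\qquad \omega_i=a_i-\Gamma w_i .
$$

Note that $2/\Gamma\le D$. Multiplication by $4Q/\ell$ turns $D$ and all edge weights below into integers, so Facts 2 and 3 apply. For a walk $W$, write $a(W)$, $w(W)$ and $\omega(W)$ for the sums over its edges. Finally, let $\phi_i(t)=(\omega_i+t)^+$.

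> **Algorithm 5** Leaf, with $\delta=1$
>
> 1. Let $Z$ contain the tail $s_i$ of every edge with $w_i\ge1/\Gamma$ and $a_i\le2w_i$.
> 2. Repeat independently $\lceil\log_2(2N/\zeta)\rceil$ times:
>    - Apply Fact 3 to $G$ with lengths $a$ and diameter $D$. Let $G'$ be the remaining graph.
>    - Let $X$ be the union of the strongly connected components of $G'$ that contain a cycle of negative $\omega$-weight. Obtain $G''$ from $G'$ by deleting the edges with tails in $X$.
>    - Set $u_0=D$ on $X$ and $u_0=1$ elsewhere. Compute
>    $$u(s)=\min\ \phi_{i_1}\circ\cdots\circ\phi_{i_r}(u_0(s')),$$
>    where the minimum is over walks $i_1,\dots,i_r$ in $G''$, possibly empty, from $s$ to any $s'$.
>    - Add $\{s:u(s)\le2D\}$ to $Z$.
> 3. Obtain $G_Z$ from $G$ by deleting the edges with tails in $Z$. Set $d_0=0$ on $Z\cup\{o\}$ and $d_0=1$ elsewhere. Compute
> $$d(s)=\min\{a(W)-w(W)+d_0(s')\},$$
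> where the minimum is over walks $W$ in $G_Z$, possibly empty, from $s$ to any $s'$.
> 4. **Output:** $x=d^+$, or $x=0$ if Step 3 meets a negative cycle.

**Running time.** The set $X$ is found by applying Fact 2 to each component. Every cycle of $G'$ lies within one component, so $G''$ has no cycle of negative $\omega$-weight. Fact 2 thus gives $h$ with $\omega_i+h(\nu_i)-h(s_i)\ge0$ on $G''$. On the shifted labels $u-h$, edge $i$ acts by

$$
t\mapsto\max\{-h(s_i),\ t+\omega_i+h(\nu_i)-h(s_i)\}.
$$

This map is nondecreasing and at least $t$, so Dijkstra's algorithm computes $u$ [Knuth, 1977]. Step 3 is one more use of Fact 2.

Stop each use of Fact 2 at twice its expected time bound, and allow $\mathcal O(\log(2N/\zeta))$ retries. If some use still does not finish, output $x=0$. This has probability at most $\zeta/2$, and the claimed time bound now holds on every run.

**Feasibility.** The output $x=0$ is feasible, so consider $x=d^+$. Clearly $0\le x\le1$, and $x=0$ on $Z\cup\{o\}$. If $g_i\ge1$ or $x(s_i)=0$, then $(g+Ax)_i\ge0$ because $P_ix\ge0$. Otherwise $i$ is an edge of $G_Z$, and

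$$
x(s_i)=d(s_i)\le a_i-w_i+x(\nu_i)\le g_i+(1-w_i)x(\nu_i)\le g_i+P_ix .
$$

**Progress.** Let $y$ be any $(1,C)$-target. Since $g_i\le a_i+w_i$ and $R_iy\le1$, every edge of $G$ satisfies

$$
y(s_i)\le g_i+(1-w_i)y(\nu_i)+w_iR_iy-Cw_i\le\omega_i+y^+(\nu_i). \tag{9}
$$

The argument proceeds through three claims.

*Claim 1: $y\le2D$ on $Z$.* For a tail added in Step 1, (9) gives

$$
y(s_i)\le1-(\Gamma-2)w_i\le2/\Gamma .
$$

Now consider a round of Step 2. Every cycle of negative $\omega$-weight has a vertex with $y\le0$. Otherwise, summing (9) around the cycle would show that its weight is nonnegative.

Inequality (9) also implies $y^+(s_i)\le a_i+y^+(\nu_i)$. Each vertex of $X$ is within $a$-distance $D$ of a vertex with $y\le0$, so $y^+\le D$ on $X$. Thus $y^+\le u_0$ everywhere.

Finally, (9) gives $y^+(s_i)\le\phi_i(y^+(\nu_i))$, and each $\phi_i$ is nondecreasing. Hence $y^+\le u$, which proves the claim.

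Call a vertex *blocked* if it starts a walk $W$ in $G$ with $a(W)\le2/\Gamma$ and $w(W)\ge1/\Gamma$.

*Claim 2: with probability at least $1-\zeta/2$, every blocked vertex belongs to $Z$.* Fix a blocked vertex $s$ and one such walk $W$. In each round, $W$ loses an edge with probability at most $2\lambda/(\Gamma D)+1/4\le1/2$. Suppose that it survives.

If $W$ meets $X$, its initial part up to the first such vertex lies in $G''$. Hence $u(s)\le2/\Gamma+D\le2D$.

Otherwise $W=(i_1,\dots,i_r)$ lies in $G''$. Expanding the composition gives

$$
u(s)\le\phi_{i_1}\circ\cdots\circ\phi_{i_r}(1)=\max\Big\{\max_{0\le j<r}\sum_{t=1}^j\omega_{i_t},\ \omega(W)+1\Big\}\le\frac2\Gamma .
$$

The last inequality uses $\omega\le a$ and $\Gamma w(W)\ge1$. In both cases $s$ enters $Z$. The rounds are independent and there are at most $N$ blocked vertices, so the claim follows.

The event in Claim 2 does not depend on $y$. Assume it from now on.

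*Claim 3: every walk $W$ in $G_Z$ has $a(W)-w(W)\ge-1/\Gamma$.* Repeatedly cut off the shortest initial block with $w$-weight at least $1/\Gamma$. What remains has $w$-weight below $1/\Gamma$. It suffices to show $a(W')\ge w(W')$ for each block $W'$. Let $i$ be the last edge of $W'$, so that $w(W')<1/\Gamma+w_i$.

If $w_i\ge1/\Gamma$, then $s_i\notin Z$ forces $a_i>2w_i>w(W')$. If $w_i<1/\Gamma$, then $w(W')<2/\Gamma$. The first vertex of $W'$ is outside $Z$ and so is not blocked, which forces $a(W')>2/\Gamma$. This proves the claim.

In particular, Step 3 meets no negative cycle. Fix $s$ with $y(s)>0$, and let $W$ be a walk from $s$ to $s'$ that attains $d(s)$.

If $y>0$ at every vertex of $W$, then summing (9) and using Claim 1 gives

$$
y(s)\le a(W)-w(W)+y(s')\le d(s)+2D .
$$

Otherwise, split $W$ into $W_1W_2$ at its first vertex with $y\le0$. Summing (9) over $W_1$ and applying Claim 3 to $W_2$ gives

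$$
y(s)\le a(W_1)-w(W_1)\le d(s)+1/\Gamma .
$$

In both cases $x(s)\ge y(s)-2D=y(s)-\ell/2$. The same bound is trivial where $y(s)\le0$. ∎

### B.4 Proof of Theorem 1

Put

$$
B_k=2^k\delta,\qquad \mu_k=(1+6k\theta)C\delta,\qquad \ell_k=\frac\ell2+\frac54k\theta .
$$

For $k\le K$ one has $\mu_k\le2C\delta\le\mu$ and $\ell_k\le\ell$. On every run, the input of $\mathrm{Rec}(k,\cdot)$ is nonnegative and its output lies in $[0,B_k]^{\mathcal S}$.

We prove the following by induction on $k$. If all calls of Leaf and Update within $x=\mathrm{Rec}(k,g)$ succeed, then

$$
g+Ax\ge0,\qquad x\ge y-\ell_kB_k\quad\text{for every $(B_k,\mu_k)$-target $y$ for $g$}. \tag{10}
$$

The case $k=0$ is Lemma 3. Let $k\ge1$. By induction $g+Ax'\ge0$, so the conditions of Lemma 2 hold. The upper bound in (6) then gives

$$
g+A(z+x'')\ge g'+Ax''\ge0 .
$$

Now let $y$ be a $(B_k,\mu_k)$-target for $g$. Since $A\mathbf1\le0$, the vector $y-B_{k-1}$ is a $(B_{k-1},\mu_{k-1})$-target for $g$. By induction and Lemma 1,

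$$
z\ge y-B_{k-1}-(\ell_{k-1}+\theta/2)B_{k-1}.
$$

Consequently $u:=y-z-(\ell_{k-1}+\theta/2)B_{k-1}$ satisfies $u\le B_{k-1}$. Moreover,

$$
g'+(1-2\theta)Au\overset{(a)}{\ge}(1-2\theta)(g+Az+Au)-2\theta\delta w
\overset{(b)}{\ge}\big[(1-2\theta)\mu_k-2\theta\delta\big]w\overset{(c)}{\ge}\mu_{k-1}w .
$$

Here (a) is the lower bound in (6), (b) uses $A\mathbf1\le0$ and the definition of a target, and (c) uses $\mu_k\le2C\delta$ and $C\ge1$.

Thus $(1-2\theta)u$ is a $(B_{k-1},\mu_{k-1})$-target for $g'$. By induction,

$$
x''\ge(1-2\theta)u-\ell_{k-1}B_{k-1}\ge u-(2\theta+\ell_{k-1})B_{k-1}.
$$

Adding $z$ yields

$$
z+x''\ge y-(2\ell_{k-1}+5\theta/2)B_{k-1}=y-\ell_kB_k,
$$

which proves (10).

There are fewer than $2^{K+1}$ calls, each using fresh randomness. As long as all earlier calls have succeeded, the conditions of the next call hold. A union bound over the first failure gives total failure probability at most $\zeta$. Taking $k=K$ in (10) proves the guarantee.

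At level $k$ there are $2^{K-k}$ updates, each with batch size $\lceil2^k\iota/\theta^3\rceil$, where $\iota=\ln(2^{K+2}N/\zeta)$. All updates together cost $\mathcal O(NK2^K\iota/\theta^3)$. There are $2^K=\mathcal O(1+CB/\mu)$ leaves, each of nearly linear cost. Samples are summed as they arrive, and the recursion stores $\mathcal O(N)$ numbers per level. The resource bounds follow. ∎

## C Technical Proofs in Section 3.1

We first record a property of the perturbed problem. The cost $c'+AJ^*\ge\rho w$ is positive. By parts 1 and 3 of Lemma 5, there is a proper policy $\pi'$ such that $J=J^{\pi'}(c')$ and $c'+AJ\ge0$, with equality on the pairs of $\pi'$. Optimality of $\pi'$ for $c'$ gives

$$
J^{\pi'}(c)+\rho J^{\pi'}(w)\le J^*+\rho J^{\pi^*}(w).
$$

Since $J^{\pi'}(c)\ge J^*$, it follows that

$$
J^{\pi'}(w)\le J^{\pi^*}(w)\le\kappa. \tag{11}
$$

### C.1 Proof of Lemma 4

By (8) and (11), $J-x=J^{\pi'}(c'+Ax)\ge-\sigma\kappa$. Together with the second part of (8), this gives

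$$
\|J-x\|_\infty\le\bar\kappa\sigma=M. \tag{12}
$$

Let $A'$ denote the map $A$ of the auxiliary system. For a vector $z$ on $\mathcal S\cup\{o\}$, put $\bar z(s)=z(s)-z(o)$. Every original pair satisfies

$$
(A'z)_i=(A\bar z)_i-\beta w_iR_iz. \tag{13}
$$

Define $y=J-x+3M$ on $\mathcal S$ and $y(o)=3M$. By (12), $2M\le y\le4M$. Since $\beta=\sigma/(8M)$, the original pairs satisfy

$$
(g+A'y)_i=(c'+AJ)_i+\sigma w_i-\beta w_iR_iy\ge\sigma w_i/2 .
$$

The new pair has reduced cost exactly $\sigma/2$. So $y$ is a $(4M,\sigma/2)$-target, and Theorem 1 gives

$$
g+A'z\ge0,\qquad z\ge y-M/4\ge7M/4 .
$$

Substituting into (13), every original pair satisfies

$$
\big(c'+A(x+\bar z)\big)_i\ge-\sigma w_i+\beta w_iR_iz\ge-\frac{25}{32}\sigma w_i\ge-\frac45\sigma w_i .
$$

Feasibility of the new pair gives $z(o)\le3M+\sigma/2$. Since $\sigma\le M$,

$$
x+\bar z\ge J-\frac M4-\frac\sigma2\ge J-\frac45\bar\kappa\sigma .
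$$

These are the two parts of (8) after the update. ∎

### C.2 Proof of Theorem 2

**Any output is correct.** Suppose that the test in Step 4 passes. On the pairs of $\pi$,

$$
A(x-J^*)=(c+Ax)-(c+AJ^*)<0,
$$

so $\pi$ is proper by Lemma 5. Then $J^\pi-x=J^\pi(c+Ax)\le0$. Since $\pi$ is greedy, all pairs have $c+Ax\ge-2\rho$. Hence

$$
J^*-x=J^{\pi^*}(c+Ax)\ge-2\rho T=-\epsilon .
$$

**An attempt with $\bar\kappa\ge\kappa$ passes with probability at least $3/4$.** Assume that all its calls of RPL succeed. Since $w_i\ge1/T$, one has $|c_i'|\le2Tw_i$. Together with (11), this shows that (8) holds for $x=0$ and $\sigma=2T$. By Lemma 4 it holds throughout, so the attempt is not abandoned.

At the end $\bar\kappa\sigma\le\rho/(4T)$. Thus $c+Ax\ge-(\rho+\sigma)w\ge-2\rho$. For $i=\pi'(s)$, inequality (12) gives

$$
(c+Ax)_i=\big(A(x-J)\big)_i-\rho w_i\le2\bar\kappa\sigma-\rho/T<0 .
$$

The minimum reduced cost at every state therefore lies in $[-2\rho,0)$, and the test passes.

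**Time.** The split (7) and sampling tables for all $R_i$ are built in time $\tilde{\mathcal O}(\mathrm{nnz}(P))$. An attempt has $\mathcal O(\log(2\bar\kappa T/\epsilon))$ phases. By Theorem 1, it takes time at most

$$
(\mathrm{nnz}(P)+N\bar\kappa)\,\mathrm{polylog}(N\bar\kappa T/\epsilon),
$$

whether or not it succeeds. Once $\bar\kappa\ge\kappa$, the probability of needing $j$ further attempts is at most $4^{-j}$, while the time bound grows by a factor $2^j\mathrm{poly}(j)$. Summing over attempts and using $\kappa\le T+1$ proves the theorem. ∎

### C.3 Proof of Corollaries 1 and 2

In both cases every policy is proper and $T=\lceil H\rceil$ is valid. The Bellman operator is a contraction, so Assumption 1 holds.

In Corollary 1, $p_i\le1-\gamma(1-p)\le1-\gamma+p$. The expected trajectory length is $H$, so $\kappa\le2+pH$. The bound follows because $N\le\mathrm{nnz}(P)$.

In Corollary 2, $p_i\le1-\gamma_i=P_i(o)$. The expected sum of $P_{i_t}(o)$ along a trajectory is the probability of termination, which is one. Hence $\kappa\le2$, while $\mathrm{nnz}(P)\le2N$. ∎

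## D Technical Proofs in Section 3.2

### D.1 Proof of Theorem 3

Fix an attempt and work in the system with give-up pairs. Assume that its calls succeed. We claim that

$$
g_j\ge m_jw,\qquad J^*(g_j)\le M_j\qquad(0\le j\le U). \tag{14}
$$

For $j=0$ this follows from $c\ge0$ and from the give-up pairs, whose $g_0$-cost is at most $2\bar B$.

Suppose that (14) holds for $j$, and put $y=(1-\ell)J^*(g_j)$. By Lemma 5, $g_j+Ay\ge\ell g_j\ge\ell m_jw$. Theorem 1 therefore gives

$$
g_j+Ax_j\ge0,\qquad x_j\ge J^*(g_j)-2\ell M_j .
$$

It follows that $g_j+Ax_j/2\ge m_jw/2$. By Lemma 1,

$$
g_j+Az_j\ge\frac{1-\ell}{2}m_jw,\qquad z_j\ge\frac12J^*(g_j)-\frac32\ell M_j .
$$

With $q=1-\alpha\ell$, Lemma 2 reads

$$
q(g_j+Az_j)-\frac{\ell m_j}{2}w\ \le\ g_{j+1}\ \le\ g_j+Az_j. \tag{15}
$$

The left inequality gives $g_{j+1}\ge[(1-\ell)^2-\ell]m_jw/2\ge m_{j+1}w$. The right one gives $J^*(g_{j+1})\le J^*(g_j)-z_j\le M_{j+1}$. This proves (14).

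The choices of $\ell$ and $U$ imply

$$
\frac{M_j}{m_j}\le\frac{3M_0}{\rho},\qquad M_U\le\frac{\rho}{8Q},\qquad \sum_jm_j\le2\rho,\qquad q^{-U}\le1+\frac\alpha7. \tag{16}
$$

Summing the right inequalities in (15) gives $g_0+A\sum_jz_j\ge g_U\ge0$. Hence $\sum_jz_j\le J^*(g_0)$ by Lemma 5. Since $z_j\ge0$,

$$
h:=\sum_{j=0}^{U-1}q^{-j}z_j\le(1+\alpha)J^*(g_0).
$$

Next multiply the left inequality in (15) by $q^{-j-1}$ and sum over $j$. The terms telescope, leaving

$$
c+\rho w+Ah\le q^{-U}(g_U+\ell\rho w).
$$

For $i=\pi(s)$, greediness and $g_U\ge0$ give $(g_U)_i\le J^*(g_U)(s)\le M_U\le\rho w_i/8$. On these pairs the right side is at most $\frac87(\frac18+\frac18)\rho w_i<\rho w_i$.

Hence $c+Ah<0$ on the pairs of $\pi$. Since $c\ge0$, Lemma 5 shows that $\pi$ is proper and

$$
J^\pi(c)\le h\le(1+\alpha)J^*(g_0). \tag{17}
$$

Adding give-up pairs can only lower optimal values. So any returned policy satisfies the guarantee in the original system. If $\bar B>2B_\rho$, then (17) gives $J^\pi(c)<\bar B$ at every state, and $\pi$ uses no give-up pair. The algorithm thus stops with $\bar B\le\max\{\rho,4B_\rho\}$.

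By (16), each call of RPL costs $\tilde{\mathcal O}(N\bar B/\rho)$. Each outer call of Update has batch size $\tilde{\mathcal O}(M_j/(\alpha\ell^3m_j))=\tilde{\mathcal O}(\bar B/(\alpha\rho))$. Summing over rounds and attempts gives the sample and time bounds. Only the current $g_j$ is kept between rounds, so the memory is $\tilde{\mathcal O}(N)$. The total failure probability is at most $\sum_r\zeta/2^{r+1}=\zeta$. ∎

### D.2 Proof of Corollary 3

Choose $\alpha=\epsilon/(3B)$ and $\rho=\epsilon/(2\tau)$. Evaluating $\pi^*$ gives $J^*(c+\rho w)\le J^*+\epsilon/2\le3B/2$. Theorem 3 then yields

$$
J^\pi\le J^*+\frac\epsilon2+\alpha\cdot\frac{3B}{2}=J^*+\epsilon,
$$

and $(1+B_\rho/\rho)/\alpha=\mathcal O(\tau B^2/\epsilon^2)$. ∎
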